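# When Flatness Guarantees Adversarial Vulnerability

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat loss surfaces are commonly expected to make neural networks robust. We prove that, for networks trained from random weights, robustness has to be paid for with *sharpness*. Consider any smooth, scale-invariant network with a dense first layer, trained by gradient flow from a Gaussian initialization on any data of dimension $d$ and effective rank $r$. Let $\delta\gg d^{-1/2}$. If the trace of the Hessian, integrated along the run, is small compared to $rd\delta^2$, then a polynomial-time attack of relative size $\delta$ reduces the accuracy to nearly that of a constant classifier. The attack sees only predicted labels, and the threshold $rd\delta^2$ is optimal in order. Without scale invariance, the growth of the weight norm is added to the integral. For Langevin training at equilibrium, the first-layer sharpness of the *final* network replaces the integral. In the same regime, typical inputs have adversarial examples whose activations, confidence and sharpness are distributed *exactly* like those of clean inputs from another class.

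## 1 Introduction

Accurate neural networks can be fooled by tiny changes to their inputs. A popular hypothesis holds that a flat loss surface protects against this (Wu et al., 2020; Stutz et al., 2021). Walter et al. (2025) examine the hypothesis by rewriting input perturbations as weight perturbations. They conclude that the protection is only local, and argue that robustness at larger distances requires the loss to curve sharply somewhere. They also find that attacks end in flat, confidently wrong regions, which they name the *Uncanny Valley*. This leaves a basic question open: how much sharpness does a robust network need?

A linear model suggests that the answer is positive. For a quadratic loss with Hessian $H$ and minimizer $w^*$, gradient flow gives
$$
w_t=w^*+e^{-tH}(w_0-w^*),\qquad \det e^{-tH}=e^{-t\operatorname{Tr}H}.
$$
An initialization $w_0\sim N(0,\sigma^2I_d)$ changes the output at a unit input by about $\sigma$. A perturbation of size $\delta$ aligned with $w_0$ changes it by about $\sigma\delta\sqrt d$. Training removes this weakness only along directions in which the loss is curved.

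A deep network has no such formula, and its layers may adapt to their random initial values. The determinant identity survives, however, and it turns out to be enough. For scale-invariant networks trained by gradient flow, we show that with probability at least $1-\zeta$,
$$
\text{robust accuracy at radius }\delta\;\le\; b+\frac{4}{(d-2)\delta^2}\left(1+\frac{\int_0^t\operatorname{Tr}H(\theta_\tau)\,d\tau+\log(1/\zeta)}{r}\right).
$$
Here $b$ is the accuracy of the best constant classifier. Depth, width, Lipschitz constants and sample size do not appear, and the integral is taken along the observed run.

Our contributions are the following.

(i) We prove that robustness requires sharpness of order $rd\delta^2$, for any architecture above the first layer and any data (Theorem 7). This order is attained (Proposition 8).

(ii) We give one polynomial-time, label-only attack that achieves the bound, up to a constant, against all these networks (Lemma 5 and Theorem 7).

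(iii) We prove a form of the Uncanny Valley: below the threshold, there are adversarial examples exactly as flat and as confident as clean data (Theorem 9).

## 2 Related Work

**Adversarial Examples.** Networks with random weights have adversarial examples at relative distance about $d^{-1/2}$ (Daniely & Schacham, 2020; Bartlett et al., 2021; Daniely & Mehalel, 2026). Our starting point is the non-constructive argument of Daniely (2025), which combines the rotation invariance of an untrained first layer with isoperimetry. Training destroys this invariance, and we show that sharpness controls the extent.

For trained networks, vulnerability is known at depth two for nearly orthogonal data (Vardi et al., 2022), lazy training (Wang et al., 2022), and data in a subspace (Melamed et al., 2023). The preprint arXiv:2612.22210 treats general networks with a linear first layer, using the fact that weights along null directions of the data keep their initial values. We need neither null directions nor weights that stay near their initialization. The law of robustness of Bubeck & Sellke (2021) covers general architectures, but counts parameters and requires isoperimetric data with noisy labels.

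**Flatness & Robustness.** Walter et al. (2025) build on the relative flatness of Petzka et al. (2021). Opazo (2026) shows that their local certificate needs an additional first-order term. Zhang et al. (2024) report that sharpness-aware training improves robustness at small radii, while Kanai et al. (2023) identify a tension between smoothness in inputs and flatness in weights. We know of no earlier *upper* bound on the robustness of general trained networks in terms of the Hessian trace.

**Tools.** The link between the Hessian and the density of gradient iterates is Liouville's formula. Duvenaud et al. (2016) use it for inference, and Clerico et al. (2025) use it for single-run PAC-Bayes generalization bounds. Proposition 3 and the final change of measure in Theorem 7 follow their approach. Lemma 6 is a Brascamp–Lieb inequality of the kind proved by Carlen et al. (2004) and Barthe et al. (2011), and we use their method.

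Our attack follows the idea of computational concentration of measure (Etesami et al., 2020; Beigi et al., 2025), with a variant of the Föllmer drift (see Lehec, 2013). To transfer it to trained networks, we need an exponentially small failure probability in polynomial time. Attacks that imitate hidden activations were found empirically by Sabour et al. (2016).

## 3 Preliminaries

### 3.1 Networks and Data

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$ with $d\ge8$, so all radii are relative to the input norm. The uniform distribution on $\mathbb S$ is denoted by $\omega$.

A network has weights $\theta=(W,\vartheta)\in\mathbb R^p$ with $W\in\mathbb R^{m\times d}$, and logits $f_\theta(x)=F(Wx,\vartheta)$ for an arbitrary Borel function $F$. Its prediction $\hat y_\theta(x)$ is the index of the largest logit, with a fixed rule for ties. For a rotation $Q\in SO(d)$, write $\theta Q=(WQ,\vartheta)$. The only property of the architecture that we use is
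$$
f_{\theta Q}(x)=f_\theta(Qx).\tag{1}
$$

The training loss $L(\theta)$ is fixed and has Hessian $H(\theta)$. Robustness is evaluated on any fixed distribution $\mathcal D$ of pairs $(x,y)$, such as the training set or the test distribution. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $\mathbb E_{\mathcal D}\,xx^\top$. The *effective rank* is $r=1/\mu_1\in[1,d]$, and $b$ is the largest class probability.

### 3.2 Robustness and the Cost of Training

**Definition 1 (Robust accuracy).** $\mathrm{Acc}_\delta(\theta)$ is the probability under $\mathcal D$ that $\hat y_\theta(\xi)=y$ for all $\xi\in\mathbb S$ with $\|\xi-x\|\le\delta$. The *accuracy under an attack* is the probability that $\hat y_\theta(\xi)=y$ at the point $\xi$ that the attack returns.

Events defined by quantifying over $\xi$ are universally measurable, and we complete measures where needed.

**Definition 2 (Cost).** A probability measure $\gamma$ on weights is *isotropic* if it is invariant under $\theta\mapsto\theta Q$ for every $Q\in SO(d)$. If the trained weights have law $\rho\ll\gamma$, their *cost* relative to $\gamma$ is
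$$
S(\theta)=\log\frac{d\rho}{d\gamma}(\theta).
$$

Thus $\mathbb ES=\mathrm{KL}(\rho\|\gamma)$. The results of Sections 5 and 6 hold for every isotropic $\gamma$.

## 4 What Does Sharpness Pay For?

We measure sharpness at weight scale $\sigma$ by
$$
\kappa_\sigma(\theta)=\operatorname{Tr}H(\theta)-\sigma^{-2}\langle\theta,\nabla L(\theta)\rangle .
$$
The quantity $\sigma^2\kappa_\sigma/2$ is the initial rate at which the expected loss grows when $\theta$ is replaced by $\sqrt{1-s}\,\theta+\sqrt s\,\sigma G$, with $G$ standard Gaussian.

The second term vanishes at critical points. It vanishes everywhere if the network is *scale-invariant*, meaning $L(c\theta)=L(\theta)$ for all $c>0$, as when every trained layer is followed by normalization. Then $\kappa_\sigma=\operatorname{Tr}H$, and $\sigma^2\kappa_\sigma$ has the form of relative sharpness: a squared weight scale times a Hessian trace.

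**Gradient methods pay along the path.** For deterministic training, the cost is the accumulated sharpness.

**Proposition 3.** *Let $\theta_0\sim N(0,\sigma^2I_p)$.*

*(a) Let $\dot\theta_\tau=-\nabla L(\theta_\tau)-\lambda\theta_\tau$, and put $\sigma_\tau=\sigma e^{-\lambda\tau}$. Suppose $L$ is $C^2$ on an open set containing almost every trajectory up to time $t$. Relative to $N(0,\sigma_t^2I_p)$,*
$$
S(\theta_t)=\int_0^t\kappa_{\sigma_\tau}(\theta_\tau)\,d\tau=\int_0^t\operatorname{Tr}H(\theta_\tau)\,d\tau+\frac{\|\theta_t\|^2}{2\sigma_t^2}-\frac{\|\theta_0\|^2}{2\sigma^2}.
$$

*(b) Let $\theta_{j+1}=\theta_j-\eta\nabla L_j(\theta_j)$ for a fixed sequence of $C^2$ minibatch losses whose Hessians satisfy $\eta H_j\prec I$ everywhere. Relative to $N(0,\sigma^2I_p)$,*
$$
S(\theta_N)=-\sum_{j<N}\log\det\big(I-\eta H_j(\theta_j)\big)+\frac{\|\theta_N\|^2-\|\theta_0\|^2}{2\sigma^2}.
$$

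**Why the final network is sufficient at equilibrium.** Langevin training at temperature $T>0$ with weight decay $\lambda>0$ has the stationary law
$$
\rho\propto\exp\big(-(L(\theta)+\lambda\|\theta\|^2/2)/T\big).
$$
If $L$ is the average log-loss on $n$ samples and $T=1/n$, this is the Bayesian posterior. In this setting the path no longer matters, and only the first layer enters.

**Proposition 4.** *Let $L\ge0$ be Borel, let $\theta\sim\rho$, and put $\sigma^2=T/\lambda$. Let $\gamma$ be the product of $N(0,\sigma^2I_{md})$ and the law of $\vartheta$. For every $s\in(0,1]$,*
$$
\mathbb ES\le\frac{\mathbb E\big[L(\sqrt{1-s}\,W+\sqrt s\,\sigma G,\vartheta)-L(W,\vartheta)\big]}{sT}.\tag{2}
$$
*Suppose further that $L$ is locally bounded and twice weakly differentiable in $W$, with Hessian block $H_W$, and that $\|\nabla_WL\|^2$ and $\|H_W\|$ are $\rho$-integrable. Then*
$$
\mathbb ES\le\frac1{2\lambda}\,\mathbb E\big[\operatorname{Tr}H_W-\sigma^{-2}\langle W,\nabla_WL\rangle\big].\tag{3}
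$$

Both proofs are in Appendix A.1. Inequality (2) measures sharpness at a finite radius, so it also covers ReLU networks and the 0–1 loss.

## 5 Connecting Sharpness to Adversarial Vulnerability

We now show that a small cost rules out robustness. First, we construct an attack that almost never fails on a uniformly random input. Second, we show that under a random rotation, a dataset of effective rank $r$ behaves like at least $r/2$ independent inputs. Together these make robust networks exponentially rare under every isotropic measure. The proofs are given in the appendix.

**Attacking a random input.** Let $E\subset\mathbb S$ be a Borel set for which we can test membership, such as the inputs not labeled $y$. Put $\chi(z)=1$ if $z/\|z\|\in E$, and $\chi(z)=0$ otherwise. For $g\sim N(0,I_d)$ and $t<1$, define
$$
M_t(z)=\mathbb E\,\chi(z+\sqrt{1-t}\,g),\qquad\text{so that}\qquad \nabla M_t(z)=\frac{\mathbb E[\chi(z+\sqrt{1-t}\,g)\,g]}{\sqrt{1-t}}.\tag{4}
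$$
The attack moves gradually from pure noise to $x$, and steers just enough to keep $M_t$ from falling.

For $\delta\in(0,1]$, set $\beta=d\delta^2/576$, $N=d^6$, $h=(1-1/d)/N$ and $t_j=jh$.

1. Let $z=\|g\|x$ for a fresh Gaussian $g$. Sample a Brownian bridge $(Z_t)_{t\in[0,1]}$ from $0$ to $z$ at the times $t_j$.
2. For $j=0,\dots,N$, let $Y_j=Z_{t_j}+h\sum_{i<j}v_i$. To obtain $v_j$, estimate $\beta\nabla M_{t_j}(Y_j)$ from $N$ fresh samples in (4), and project the estimate onto the ball of radius $\beta\sqrt d$.
3. Draw $N$ fresh points $Y_N+g/\sqrt d$ and normalize them. Return the first that lies in $E$ and within distance $\delta$ of $x$. If there is none, return $x$.

**Lemma 5.** *The attack uses $\mathrm{poly}(d)$ queries and arithmetic operations. Its probability $u(E,x)$ of returning a point outside $E$ satisfies $u(QE,Qx)=u(E,x)$ for all rotations $Q$. If $\omega(E)\ge1/2$, then*
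$$
\int u(E,x)\,d\omega(x)\le5\exp(-d\delta^2/18432).
$$

**From one input to a dataset.** A rotation that moves many different inputs to unusual places must itself be very unusual.

**Lemma 6.** *Let $Q\in SO(d)$ have law $q$, and let $\nu_x$ be the law of $Qx$. Then*
$$
\mathbb E_{\mathcal D}\,\mathrm{KL}(\nu_x\|\omega)\le\frac2r\,\mathrm{KL}(q\|\mathrm{Haar}).\tag{5}
$$
*Consequently, for bounded measurable functions $\varphi_y$ on $\mathbb S$,*
$$
\log\mathbb E_{Q\sim\mathrm{Haar}}\exp\Big(\frac r2\,\mathbb E_{\mathcal D}\,\varphi_y(Qx)\Big)\le\frac r2\,\mathbb E_{\mathcal D}\log\int e^{\varphi_y}d\omega.\tag{6}
$$

**Bounding robust accuracy.** Combining the two lemmas gives the main result.

**Theorem 7 (Robustness requires sharpness).** *Let $\theta\sim\rho$ have cost $S$, and fix $\delta\in(0,1]$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$,*
$$
\mathrm{Acc}_\delta(\theta)\le b+C\,\frac{r+S(\theta)+\log(1/\zeta)}{r(d-2)\delta^2},\qquad C=4.
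$$
*In expectation,*
$$
\mathbb E\,\mathrm{Acc}_\delta(\theta)\le b+C\,\frac{r+\mathbb ES}{r(d-2)\delta^2}.
$$
*With $C=36864$, both statements also hold for the accuracy under the polynomial-time attack above, run on the set of inputs not labeled $y$.*

Suppose that the expected robust accuracy exceeds $b$ by $\epsilon$, and that $(d-2)\delta^2\ge8/\epsilon$. Theorem 7 then forces $\mathbb ES\ge\epsilon r(d-2)\delta^2/8$. Section 4 turns this into three requirements.

- For a scale-invariant network trained by gradient flow,
$$\mathbb E\int_0^t\operatorname{Tr}H(\theta_\tau)\,d\tau\ge\frac{\epsilon}{8}\,r(d-2)\delta^2.$$
- At equilibrium, under the assumptions of (3) and with a scale-invariant first layer,
$$\mathbb E\operatorname{Tr}H_W\ge\frac{\epsilon}{4}\,\lambda\,r(d-2)\delta^2.$$
- At equilibrium with $T=1/n$ and $0\le L\le1$, inequality (2) with $s=1$ gives $n\ge\epsilon r(d-2)\delta^2/8$. This holds even if $L$ is the adversarial training loss.

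## 6 Consequences for Trained Networks

### 6.1 The Price Is Exact in Order

**Proposition 8.** *For all integers $2\le r\le d$ and all $\delta\in(0,1/10]$, there are data of effective rank $r$ with $b=1/r$, a scale-invariant network, a loss, and a time $t$ such that gradient flow gives*
$$
\mathbb E\int_0^t\operatorname{Tr}H(\theta_\tau)\,d\tau\le86\,rd\delta^2,\qquad \mathbb E\,\mathrm{Acc}_\delta(\theta_t)\ge1-4re^{-d\delta^2/8}.
$$

Hence Theorem 7 is optimal up to a constant once $\delta\gtrsim\sqrt{\log r/d}$. At that smallest radius, the example is already accurate at cost $O(r\log r)$. Accuracy can therefore have a price independent of $d$, while robustness at a fixed radius always has a price of order at least $rd$.

### 6.2 Confidence Stops the Payments

Walter et al. (2025) show that confidence flattens the cross-entropy $\ell$. Their calculation also bounds the cost.

Let $\pi$ be the softmax output at a training point, $J$ the Jacobian of its logits, and $\mathcal A=\Delta_\theta-\sigma_\tau^{-2}\langle\theta,\nabla_\theta\rangle$. The chain rule gives
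$$
\mathcal A\ell=\operatorname{Tr}\big(J^\top(\operatorname{diag}\pi-\pi\pi^\top)J\big)+\langle\pi-e_y,\mathcal Af\rangle\le2(1-\pi_y)\big(\|J\|_{\rm op}^2+\|\mathcal Af\|_\infty\big).
$$
Here we used $\sum_j\pi_j(1-\pi_j)\le2(1-\pi_y)=\|\pi-e_y\|_1$. Since $\|x\|=1$, the last factor depends on the weights and the input only through $(Wx,\vartheta)$, and contains no factor of $d$.

Let $B$ be the largest value of that factor on the training points during the run. As $1-\pi_y\le\ell$, Proposition 3(a) gives
$$
S(\theta_t)\le2B\int_0^tL(\theta_\tau)\,d\tau .
$$
So the area under the training curve limits robustness. For a given $B$, a network that becomes confident quickly must remain vulnerable.

### 6.3 The Uncanny Valley Looks Like the Data

Call a Borel statistic $\Psi(\theta,x)$ *intrinsic* if $\Psi(\theta Q,x)=\Psi(\theta,Qx)$ for all rotations $Q$. By (1), the following are intrinsic:

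- all activations, the prediction and its confidence;
- the Hessian spectrum of the loss at $x$ in any layer, and the relative sharpness at $x$;
- the distance to the decision boundary, and stability under isotropic input noise.

**Theorem 9 (Uncanny Valley).** *Let $(x,y)$ and $(x',y')$ have any joint law with both marginals equal to $\mathcal D$, independent of $\theta\sim\rho$. There is a randomized attack $\xi=\xi(\theta,x,x')\in\mathbb S$ with*
$$
\mathbb E\|\xi-x\|^2\le\frac{16\,\mathbb ES}{r(d-2)}
$$
*such that, given the two examples, $\Psi(\theta,\xi)$ and $\Psi(\theta,x')$ have the same law for every intrinsic $\Psi$.*

If $b\le1/2$, the examples can be paired so that $y'\ne y$ always. Then $\xi$ receives the wrong label $y'$ as often as the network classifies clean data correctly. Moreover, the region around $\xi$ is exactly as flat, wide and confident as the region around a clean input.

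Walter et al. suggest detecting attacks by a threshold on relative sharpness. Averaged over training runs, any fixed detector built from intrinsic statistics flags this attack at exactly its false-alarm rate.

### 6.4 One Weight Perturbation Attacks All Inputs

The attack can also be linear in $x$, and hence, by (1), a single weight perturbation. This version is informative even when a few dominant directions make $r$ small. Let $b_j$ be the best accuracy attainable from the first $j$ principal components of $x$, so that $b_0=b$.

**Proposition 10.** *For $0\le j\le d-3$ there is a random rotation $R$, depending on $\theta$ but not on $(x,y)$, with*
$$
\mathbb E\|Rx-x\|^2\le\frac{8\,\mu_{j+1}\,\mathbb ES}{d-j-2},\qquad \Pr[\hat y_\theta(Rx)=y]\le b_j .
$$

In this average sense, principal components of variance well below $(d-j)\delta^2/\mathbb ES$ cannot contribute to robustness at radius $\delta$.

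## 7 Discussion & Conclusion

Sharpness is the rate at which gradient training contracts its random initialization. Robust networks occupy an exponentially small part of weight space, so training that stays flat and keeps its weight scale cannot reach them. The same cost $S$ certifies generalization when it is small compared to the sample size (Clerico et al., 2025), and certifies vulnerability when it is small compared to $rd\delta^2$.

Flat and robust networks do exist, since scaling up the logits of a robust network flattens it. Our results constrain how training can arrive at them. Without noise, the sharpness or norm growth may occur earlier in the run. At equilibrium, it must be present in the final network.

The results have several limits. The first layer must be dense, which excludes small convolutional filters. Proposition 3 needs smooth losses, and does not treat momentum or adaptive optimizers. We have not measured $S$ in practice, and long runs or very small initializations can make the bound vacuous. The attack of Lemma 5 is polynomial but not practical, and those of Theorem 9 and Proposition 10 are non-constructive. Whether projected gradient descent achieves the same bounds remains open.

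## Appendix A: Proofs of Theoretical Results

### A.1 Proofs of Propositions 3 and 4

**Proposition 3(a).** The flow map $\Phi:\theta_0\mapsto\theta_t$ is injective and $C^1$ on an open set of full measure. Liouville's formula gives
$$
\log\det D\Phi(\theta_0)=-\int_0^t\operatorname{Tr}H(\theta_\tau)\,d\tau-\lambda pt .
$$
By change of variables, the log-density of $\rho$ at $\theta_t$ is
$$
-\frac{\|\theta_0\|^2}{2\sigma^2}-\frac p2\log(2\pi\sigma^2)+\int_0^t\operatorname{Tr}H(\theta_\tau)\,d\tau+\lambda pt .
$$
The log-density of $N(0,\sigma_t^2I)$ at $\theta_t$ is $-\|\theta_t\|^2/(2\sigma_t^2)-\frac p2\log(2\pi\sigma^2)+\lambda pt$. Subtracting gives the second expression for $S$. The first follows from
$$
\frac{d}{d\tau}\frac{\|\theta_\tau\|^2}{2\sigma_\tau^2}=-\frac{\langle\theta_\tau,\nabla L(\theta_\tau)\rangle}{\sigma_\tau^2}.
$$

**Proposition 3(b).** Each step is the gradient of the strictly convex function $\|\theta\|^2/2-\eta L_j(\theta)$. It is therefore injective, with Jacobian $I-\eta H_j\succ0$. The same change of variables applies. ∎

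**Proposition 4.** Condition on $\vartheta$. Let $\psi\propto e^{-L/T}$ be the density of $W$ with respect to $N(0,\sigma^2I)$, so that $S=\log\psi$. Integrals below are against this Gaussian, and $\operatorname{Ent}\psi=\int\psi\log\psi$.

The perturbed matrix $W_s=\sqrt{1-s}\,W+\sqrt s\,\sigma G$ has density $P\psi$, where $P$ is the corresponding Ornstein–Uhlenbeck operator. We use the Gaussian log-Sobolev inequality (Gross, 1975) in its two standard forms,
$$
\operatorname{Ent}\psi\le\frac{\sigma^2}2\int\psi\,\|\nabla\log\psi\|^2,\qquad \operatorname{Ent}P\psi\le(1-s)\operatorname{Ent}\psi .
$$
Nonnegativity of relative entropy gives $\int P\psi\log\psi\le\operatorname{Ent}P\psi$. Since $L=-T\log\psi+\text{const}$,
$$
\mathbb E[L(W_s,\vartheta)-L(W,\vartheta)\mid\vartheta]=T\Big(\operatorname{Ent}\psi-\int P\psi\log\psi\Big)\ge sT\operatorname{Ent}\psi .
$$
Averaging over $\vartheta$ proves (2).

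For (3), the first form gives $\mathbb ES\le\sigma^2\,\mathbb E\|\nabla_WL\|^2/(2T^2)$. The integrability assumptions allow integration by parts in $W$, which yields
$$
\mathbb E\operatorname{Tr}H_W=T^{-1}\mathbb E\|\nabla_WL\|^2+\sigma^{-2}\mathbb E\langle W,\nabla_WL\rangle .
$$
Substituting this and $\sigma^2/T=1/\lambda$ proves (3). ∎

### A.2 Proof of Lemma 5

The attack makes $O(N^2)$ queries, and every step commutes with rotations. It remains to bound the average failure probability by $5e^{-\beta/32}$. This is trivial for $\beta<1$, so assume $1\le\beta\le d$.

Let $x\sim\omega$. Then $z$ is standard Gaussian and $Z$ is a standard Brownian motion. In particular, $Z_{t_{j+1}}-Z_{t_j}$ is independent of $Y_0,v_0,\dots,Y_j,v_j$.

For $t\le1-1/d$, formula (4) and the identity $\nabla^2M_t(z)=\mathbb E[\chi(z+\sqrt{1-t}\,g)(gg^\top-I)]/(1-t)$ give
$$
\|\nabla M_t\|\le\sqrt d,\qquad\|\nabla^2M_t\|_{\rm op}\le d .
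$$

**One step.** Fix $j<N$ and condition on the past, including $Y=Y_j$ and $v=v_j$. Write $M=M_{t_j}$, $M^+=M_{t_{j+1}}$ and $a=\beta\nabla M(Y)$. Both $\|a\|$ and $\|v\|$ are at most $d^{3/2}$. Define
$$
\Gamma(g)=-\frac\beta8\big(M^+(Y+hv+\sqrt h\,g)-M(Y)\big).
$$
Since $M(\cdot)=\mathbb E\,M^+(\cdot+\sqrt h\,g)$, Taylor's theorem and $h\le d^{-6}$ give
$$
\mathbb E\,\Gamma=-\frac\beta8\big(M(Y+hv)-M(Y)\big)\le-\frac h8\langle v,a\rangle+\frac{h^2d^5}{16}\le-\frac h8\langle v,a\rangle+\frac h{16}.\tag{7}
$$
Also $a=\beta\,\mathbb E\nabla M^+(Y+\sqrt h\,g')$ for an independent Gaussian $g'$, and $\nabla M^+$ is $d$-Lipschitz. Hence
$$
\mathbb E\big\|\beta\nabla M^+(Y+hv+\sqrt h\,g)-a\big\|^2\le\beta^2d^2\big(h^2\|v\|^2+2hd\big)\le1 .
$$
It follows that $\mathbb E\|\nabla\Gamma\|^2\le h(\|a\|^2+1)/32$. Moreover, $\|\nabla\Gamma\|^2\le hd^3/64\le1/2$ everywhere.

The Maurey–Pisier inequality (Pisier, 1986) states that $\mathbb Ee^{\Gamma-\mathbb E\Gamma}\le\mathbb Ee^{\pi^2\|\nabla\Gamma\|^2/8}$ for a Lipschitz function of a standard Gaussian vector. As $e^{\pi^2s/8}\le1+2s$ on $[0,1/2]$,
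$$
\mathbb Ee^{\Gamma-\mathbb E\Gamma}\le\exp\big(h(\|a\|^2+1)/16\big).
$$
Together with (7), this gives
$$
\mathbb E_g\exp\Big(\Gamma+\frac h{16}\|v\|^2\Big)\le\exp\Big(\frac h{16}\big(\|v-a\|^2+2\big)\Big).
$$

Now average over the samples that define $v$. Projection cannot increase the distance to $a$, so $\mathbb E\|v-a\|^2\le\beta^2d^2/N\le1$. Since $h\|v-a\|^2/16\le1$ and $e^s\le1+2s$ on $[0,1]$, the right-hand side has mean at most $e^{h/4}$.

**All steps.** Iterating the conditional bound shows that $\mathbb Ee^\Lambda\le e^{1/4}\le2$, where
$$
\Lambda=\frac h{16}\sum_{j<N}\|v_j\|^2-\frac\beta8\big(M_{t_N}(Y_N)-M_0(0)\big).
$$
So $\Lambda\le\beta/32$ except with probability $2e^{-\beta/32}$. We have $M_0(0)=\omega(E)\ge1/2$ and $M_t\le1$. On this event, therefore,
$$
M_{t_N}(Y_N)\ge\frac14,\qquad\Big\|h\sum_{j<N}v_j\Big\|^2\le h\sum_{j<N}\|v_j\|^2\le\frac{3\beta}2 .
$$

**The last step.** By Gaussian concentration, an $N(0,I/d)$ vector has norm above $2\sqrt\beta\ge1+\sqrt\beta$ with probability at most $e^{-d\beta/2}\le\min(1/8,e^{-\beta/32})$. Each of the following events thus adds at most $e^{-\beta/32}$ to the failure probability.

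- $\|z-Z_{t_N}\|>2\sqrt\beta$.
- $M_{t_N}(Y_N)\ge1/4$, but no trial in step 3 has both $\chi=1$ and noise of norm at most $2\sqrt\beta$. Each of the $N$ trials succeeds with probability at least $1/4-1/8$.
- $\|z\|<\sqrt d/2$. The $\chi^2$ Chernoff bound gives this probability at most $e^{-d/4}$.

Outside these events, some trial point $z'$ has $\chi(z')=1$ and $\|z'-z\|\le6\sqrt\beta$. Then
$$
\Big\|\frac{z'}{\|z'\|}-x\Big\|\le\frac{2\|z'-z\|}{\|z\|}\le24\sqrt{\beta/d}=\delta ,
$$
so the attack succeeds. ∎

### A.3 Proof of Lemma 6

Equip $SO(d)$ with the bi-invariant metric given by the Frobenius inner product, and identify laws with their densities. For smooth $q>0$, define the antisymmetric matrix $K(Q)$ by
$$
\tfrac{d}{ds}\log q(Qe^{sA})\big|_{s=0}=\langle K(Q),A\rangle\quad\text{for all antisymmetric }A .
$$
The Fisher information of $q$ is $I(q)=\mathbb E_q\|K\|_F^2$.

Let $U$ be uniform on the rotations fixing $x$, and put $q_x(Q)=\mathbb E_U\,q(QU)$. This is the density of $\nu_x$ evaluated at $Qx$. Hence $\mathrm{KL}(q_x\|\mathrm{Haar})=\mathrm{KL}(\nu_x\|\omega)$.

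Let $\Pi_x$ project antisymmetric matrices onto the orthogonal complement of $\{A:Ax=0\}$. That complement has the orthonormal basis $(wx^\top-xw^\top)/\sqrt2$, where $w$ runs over an orthonormal basis of $x^\perp$. Therefore $\|\Pi_xK\|_F^2=2\|Kx\|^2$.

The function $q_x$ is invariant under right multiplication by rotations fixing $x$, so its matrix $K_x$ satisfies $K_x=\Pi_xK_x$. Also, $\Pi_x$ commutes with conjugation by $U$. Differentiating the definition of $q_x$ thus gives
$$
q_x(Q)K_x(Q)=\mathbb E_U\big[q(QU)\;U\,(\Pi_xK(QU))\,U^{-1}\big].
$$
By Cauchy–Schwarz and integration over $Q$, we get $I(q_x)\le2\,\mathbb E_q\|Kx\|^2$. Since $\mathbb E_{\mathcal D}\,xx^\top\preceq I/r$,
$$
\mathbb E_{\mathcal D}\,I(q_x)\le\frac2r\,I(q).
$$

Now let $q$ be any density of finite entropy, as (5) is otherwise trivial. The heat semigroup $P_t$ makes $q$ smooth and positive, and commutes with $q\mapsto q_x$. De Bruijn's identity states that $\mathrm{KL}(q\|\mathrm{Haar})=\int_0^\infty I(P_tq)\,dt$. Applying the last display to $P_tq$ and integrating in $t$ proves (5).

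By the Gibbs variational principle and (5), the left side of (6) equals
$$
\sup_q\Big[\frac r2\,\mathbb E_{\mathcal D}\!\int\varphi_y\,d\nu_x-\mathrm{KL}(q\|\mathrm{Haar})\Big]\le\frac r2\sup_q\mathbb E_{\mathcal D}\Big[\int\varphi_y\,d\nu_x-\mathrm{KL}(\nu_x\|\omega)\Big].
$$
The same principle bounds the last bracket by $\log\int e^{\varphi_y}d\omega$. ∎

### A.4 Proof of Theorem 7

Let $E_{\theta,y}=\{v\in\mathbb S:\hat y_\theta(v)\ne y\}$. Call a label $y$ *dominant* for $\theta$ if $\omega(E_{\theta,y})<1/2$. At most one label is dominant, and it is the same for $\theta$ and $\theta Q$.

Put $u_\theta(x,y)=0$ if $y$ is dominant. Otherwise define $u_\theta$, together with an exponent $\alpha$, as follows.

- For robust accuracy, $u_\theta(x,y)$ indicates that no point of $E_{\theta,y}$ lies within distance $\delta$ of $x$, and $\alpha=(d-2)\delta^2/2$.
- For the attack, $u_\theta(x,y)=u(E_{\theta,y},x)$, and $\alpha=(d-2)\delta^2/18432$.

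In both cases $\int u_\theta(v,y)\,d\omega(v)\le5e^{-\alpha}$. The second case is Lemma 5. The first is Lévy's inequality (Ledoux, 2001, Theorem 2.3): the $\delta$-neighborhood of a subset of $\mathbb S$ of measure at least $1/2$ has measure at least $1-e^{-(d-2)\delta^2/2}$.

The accuracy in question is at most $b+\bar u(\theta)$, where $\bar u(\theta)=\mathbb E_{\mathcal D}\,u_\theta(x,y)$. By (1) and the equivariance in Lemma 5, $u_{\theta Q}(x,y)=u_\theta(Qx,y)$. Since $0\le u_\theta\le1$, convexity gives
$$
\int e^{\alpha u_\theta(v,y)}d\omega(v)\le1+e^\alpha\int u_\theta(v,y)\,d\omega(v)\le6\le e^2 .
$$
Apply (6) with $\varphi_y=\alpha u_\theta(\cdot,y)$. For every $\theta$, this yields $\mathbb E_Q\exp(r\alpha\,\bar u(\theta Q)/2)\le e^r$. Averaging over the isotropic measure $\gamma$ and changing measure,
$$
\mathbb E_\rho\exp\Big(\frac{r\alpha}2\bar u(\theta)-S(\theta)\Big)\le\mathbb E_\gamma\exp\Big(\frac{r\alpha}2\bar u(\theta)\Big)\le e^r .
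$$
Markov's inequality gives $\bar u\le2(r+S+\log(1/\zeta))/(r\alpha)$ with probability at least $1-\zeta$. Jensen's inequality gives $\mathbb E\bar u\le2(r+\mathbb ES)/(r\alpha)$. Inserting the two values of $\alpha$ proves the theorem. ∎

### A.5 Proof of Proposition 8

Let $\mathcal D$ be uniform on the pairs $(e_i,i)$ for $i\le r$. Let $W$ have rows $w_1,\dots,w_r$, and take
$$
f_i(x)=\frac{\langle w_i,x\rangle}{\vartheta_i},\qquad \vartheta_i=\|w_i\|,\qquad L=\frac1r\sum_i(1-c_i),\qquad c_i=f_i(e_i).
$$
Here the $\vartheta_i$ are functions of $W$ rather than separate parameters. They are unchanged by $W\mapsto WQ$, so (1) holds and Theorem 7 applies. Set $\sigma=1$, $\lambda=0$ and $t=8rd\delta$.

The norms $\|w_i\|$ are conserved, and $\dot c_i=(1-c_i^2)/(r\|w_i\|^2)$. Hence
$$
c_i(t)=\tanh(a_i+s_i),\qquad a_i=\operatorname{artanh}c_i(0),\qquad s_i=8d\delta/\|w_i\|^2 .
$$

**Sharpness.** We have $\operatorname{Tr}H=(d-1)\sum_ic_i/(r\|w_i\|^2)$. Since $(\log\cosh)''\le1$,
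$$
\int_0^t\operatorname{Tr}H\,d\tau=(d-1)\sum_i\log\frac{\cosh(a_i+s_i)}{\cosh a_i}\le(d-1)\sum_i\Big(s_ic_i(0)+\frac{s_i^2}2\Big).
$$
The variable $c_i(0)$ is centered and independent of $s_i$, and $\mathbb E\|w_i\|^{-4}=1/((d-2)(d-4))$. For $d\ge8$, the expectation is therefore at most $32\cdot\frac83\,rd\delta^2\le86\,rd\delta^2$.

**Robustness.** Fix $i$. Suppose that $\|w_i\|^2\le2d$, and that initially $|c_j|\le\delta/2$ and $|f_j(e_i)|\le\delta/2$ for all $j$. Standard tail bounds show that this fails with probability at most
$$
e^{-d/8}+2(2r-1)e^{-d\delta^2/8}\le4re^{-d\delta^2/8}.
$$
On the good event, $s_i\ge4\delta$ and $|a_i|\le0.51\delta$, so $c_i(t)\ge\tanh(3.49\delta)\ge3.3\delta$.

For $j\ne i$, the ratio $f_j(e_i)/\sqrt{1-c_j^2}$ is conserved, so $|f_j(e_i)|\le0.51\delta$ at time $t$. The margin at $e_i$ thus exceeds $2\delta$. Every logit is 1-Lipschitz, so the prediction is correct within distance $\delta$ of $e_i$. ∎

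### A.6 Proofs of Theorem 9 and Proposition 10

We may assume $\mathbb ES<\infty$. We use Talagrand's inequality in the following form (Otto & Villani, 2000). On a compact connected Riemannian manifold with Ricci curvature at least $c>0$ and normalized volume $\mathrm{vol}$, every law $\nu$ satisfies
$$
\mathcal W_2^2(\nu,\mathrm{vol})\le\frac2c\,\mathrm{KL}(\nu\|\mathrm{vol}),
$$
where $\mathcal W_2$ is the quadratic Wasserstein distance.

Here $c=d-2$ for $\mathbb S$, and $c=(n-2)/4$ for $SO(n)$ with the Frobenius metric (Meckes, 2019). In both cases geodesic distance dominates Euclidean distance. Optimal couplings can be chosen measurably (Villani, 2009, Corollary 5.22).

**Hiding the orientation.** Draw $Q$ from Haar measure independently of $\theta$, and put $\bar\theta=\theta Q^{-1}$. Since $\gamma$ is isotropic, $(\bar\theta,Q)$ has density $e^{S(\bar\theta Q)}$ with respect to $\gamma\otimes\mathrm{Haar}$. Let $q$ be the conditional law of $Q$ given $\bar\theta$. The chain rule for relative entropy gives
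$$
\mathbb E\,\mathrm{KL}(q\|\mathrm{Haar})\le\mathbb ES.\tag{8}
$$

**Theorem 9.** Condition on $\bar\theta$ and the two examples. Let $\nu_x$ and $\nu_{x'}$ be the laws of $Qx$ and $Qx'$ under $q$. The triangle inequality and Talagrand's inequality give
$$
\mathcal W_2^2(\nu_x,\nu_{x'})\le\frac4{d-2}\big(\mathrm{KL}(\nu_x\|\omega)+\mathrm{KL}(\nu_{x'}\|\omega)\big).
$$
Draw $v$ given $Qx$ so that $(Qx,v)$ is an optimal coupling of $\nu_x$ and $\nu_{x'}$, and set $\xi=Q^{-1}v$. Then $\|\xi-x\|=\|v-Qx\|$. Averaging, and using (5) and (8), gives the distance bound.

For an intrinsic statistic,
$$
\Psi(\theta,\xi)=\Psi(\bar\theta,v),\qquad\Psi(\theta,x')=\Psi(\bar\theta,Qx').
$$
Given $\bar\theta$, both $v$ and $Qx'$ have law $\nu_{x'}$. So the two statistics have the same law. ∎

**Proposition 10.** Let $V$ be spanned by the eigenvectors for $\mu_{j+1},\dots,\mu_d$. Repeat the construction of $\bar\theta$ and $q$ in the subgroup $SO(V)\cong SO(d-j)$, which fixes $V^\perp$. Inequality (8) still holds.

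Given $\bar\theta$, couple $Q$ optimally with a Haar-distributed $Q'\in SO(V)$, and set $R=Q^{-1}Q'$. Talagrand's inequality gives
$$
\mathbb E\|R-I\|_F^2\le\frac{8\,\mathbb ES}{d-j-2}.
$$
Since $R-I$ vanishes on $V^\perp$, we have $\mathbb E_{\mathcal D}\|Rx-x\|^2\le\mu_{j+1}\|R-I\|_F^2$. This proves the distance bound.

Finally, $\hat y_\theta(Rx)=\hat y_{\bar\theta}(Q'x)$, and $Q'$ is independent of $\bar\theta$. Because $\|x\|=1$, the law of $Q'x$ depends only on the projection of $x$ onto $V^\perp$. The attacked prediction is therefore distributed as a randomized function of the first $j$ principal components, and its accuracy is at most $b_j$. ∎
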